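# Herding Cycles and a Square-Root Gain Margin for Steering Linearly Biased Logit Dynamics to the Uniform State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the passivity-based gain condition of Yamashita et al. for a proportional-integral (PI) mechanism can be relaxed when the conformity bias is linear and the target is uniform over a large number $n$ of strategies. Let $a$ be the bias strength left uncompensated by the proportional gain, in units of the logit noise. The known condition is $a<0$, while the target is locally stable for $a<n$. Fix $\varepsilon>0$ and let $n$ be sufficiently large. We first construct, for $(1+\varepsilon)\sqrt{n/2}\le a\le n$ and small integral gains, a periodic solution in which almost the whole population herds on each strategy in turn. We next prove that for $a\le(1-\varepsilon)\sqrt{n/2}$ every solution converges, whatever the integral gain and the update rate. Finally, for linear bias, any $n$ and any interior target $\pi^*$ with $a\max_k\pi_k^*<1$, we give an explicit integral gain above which convergence is global.

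**Index Terms:** Logit dynamics, conformity bias, PI mechanism, gain margin, periodic solution.

## I. Introduction

Operators of roads, parking lots and energy systems often want to spread a population evenly over many options. A tendency to follow the majority works against this aim. The standard description of that tendency is logit choice with social interactions [2], in which the perceived cost of an option falls linearly with its share.

Passivity is a convenient tool for designing incentives in such models. Yamashita et al. [1] show that a conformity bias of maximal strength $c^H$ causes a shortage of $\delta$-passivity. They prove that a PI mechanism with proportional gain $\kappa>c^H$ drives the population to any interior target. This condition involves neither the integral gain nor the update rate of the population, which is hard to identify.

Some relaxation is available from the noise in the choices. Perturbed best response dynamics have a passivity surplus that can absorb a shortage [3]. For logit dynamics without an integrator, the sharp dimension-free bound on the normalized interaction strength is $2$ [4]. These margins do not grow with the number $n$ of strategies. Linearization at the uniform target, in contrast, suggests a margin equal to $n$.

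The same closed loop appears in statistical physics as the mean-field Potts model with feedback [5]. For three states, simulations in [5] show a periodic orbit coexisting with the stable equilibrium near the linear stability boundary. The coexistence disappears under stronger feedback. To our knowledge, the global convergence threshold for large $n$ has not been determined.

In this paper, we find that threshold asymptotically. We take a linear bias of strength $c$ and logit parameter $\beta$, and put $a=\beta(c-\kappa)$. We first derive energy balances for the feedback system. We then construct a herding cycle by a fixed point argument. Lastly, we prove convergence results that match the construction.

The contributions are the following.

- For the uniform target and large $n$, a herding cycle exists at small integral gains whenever $(1+\varepsilon)\sqrt{n/2}\le a\le n$ (Theorem 1).
- For the uniform target and large $n$, the condition $a\le(1-\varepsilon)\sqrt{n/2}$ guarantees global convergence for all integral gains and update rates (Theorem 2).
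- For any $n$ and any interior target with $a\max_k\pi_k^*<1$, convergence is global once the integral gain is large relative to the update rate (Theorem 3).

Thus, for linear bias and the uniform target, the best rate-independent replacement for the condition of [1] is
$$\kappa>c-(1+o(1))\,\beta^{-1}\sqrt{n/2}\qquad(n\to\infty).$$

## II. Model Description

### A. Decision Making Model and Mechanism

Let $\mathcal S$ be the probability simplex in $\mathbb R^n$, $n\ge2$, and let $\sigma_k(v):=e^{v_k}/\sum_le^{v_l}$. The population state $\pi\in\mathcal S$ follows
$$\dot\pi=\eta\big(\sigma(-\beta\tau)-\pi\big),\qquad \tau=T+b^0-c\pi, \tag{1}$$
where $\eta,\beta,c>0$ and $b^0\in\mathbb R^n$. This is Model 1 of [1] with a linear bias, so that $c^H=c$. Given a target $\pi^*\in\operatorname{int}(\mathcal S)$, the cost $T$ is generated by
$$\dot\mu=\rho(\pi-\pi^*),\qquad T=\mu+\kappa(\pi-\pi^*), \tag{2}$$
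with $\rho,\kappa>0$.

We say that a solution *converges* if $\pi(t)\to\pi^*$. The system is *convergent* if every solution with $\pi(0)\in\operatorname{int}(\mathcal S)$ converges. Theorem 1 of [1] states that this holds when $\kappa>c$.

### B. Normalized Feedback System

Replace time $t$ by $\eta t$, and define
$$a:=\beta(c-\kappa),\quad r:=\beta\rho/\eta,\quad x:=\pi-\pi^*,\quad m:=\beta(\mu+b^0-\kappa\pi^*).$$
Then (1) and (2) become
$$\dot\pi=q-\pi,\qquad \dot m=rx,\qquad q:=\sigma(a\pi-m). \tag{3}$$
The sum of the entries of $m$ is constant and does not affect $\pi$, so we set it to zero. With $A:=a+r$ and $y:=m+r\pi$, we also have
$$\dot y=r(q-\pi^*),\qquad q=\sigma(A\pi-y). \tag{4}$$

We write $y^H:=\max_ky_k$, $y^L:=\min_ky_k$, $P:=\max_k\pi_k^*$ and $s_+:=\max\{s,0\}$. The indicator of a condition is $1[\cdot]$. The logarithmic mean $L(s,s'):=(s-s')/\log(s/s')$, with $L(s,s):=s$, lies between $s$ and $s'$.

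The pair $(\pi,q)$ is also a state of (3), because
$$\dot q_k=q_k(v_k-q^\top v),\qquad v:=a\dot x-rx. \tag{5}$$
In particular, $\ddot\pi$ is bounded. At the equilibrium $(\pi^*,\pi^*)$, the characteristic polynomials are $\lambda^2+(1-a\omega)\lambda+r\omega$. Here $\omega\in(0,P]$ runs over the nonzero eigenvalues of $\operatorname{diag}(\pi^*)-\pi^*\pi^{*\top}$. Hence the equilibrium is locally exponentially stable if $aP<1$.

For the uniform target, every $\omega$ equals $1/n$, and the equilibrium is a repeller when $a>n$. The system is then not convergent, since $\pi\to\pi^*$ would imply $q\to\pi^*$ by Barbalat's lemma.

## III. Energy Analysis of the Feedback System

This section collects the estimates used in both halves of the paper. We begin with boundedness.

**Lemma 1.** Along any solution, $y$, $m$ and $\log q_k$ are bounded. If the target is uniform and $a\ge0$, then $y^H-y^L\le A+1$ at some time.

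*Proof.* We have $\sum_kq_k\log q_k\ge-\log n$ and $\log q_j\le0$ for every $j$. By (4), these give $q^\top y\le y^L+|A|+\log n$. Also, $\pi^{*\top}y\ge y^L+(y^H-y^L)\min_k\pi_k^*$. Thus $\frac{d}{dt}\|y\|^2=2r(q-\pi^*)^\top y$ is negative when $y^H-y^L$ is large. Since $\sum_ky_k$ is constant, the first claim follows.

For the second claim, let $j$ maximize and $k$ minimize $y$. If $y^H-y^L>A+1$, then $q_j\le q_k/e$ and $q_k\ge e^{-A}/n$. So $y^H-y^L$ decreases at a rate bounded away from zero. ∎

We next consider the free energy
$$V:=m^\top x+\sum_k\pi_k\log\pi_k-\frac a2\|\pi\|^2 .$$
For frozen $m$, this is the usual Lyapunov function of logit dynamics in a potential game [6]. Along (3),
$$\dot V=r\|x\|^2-\sum_k\frac{\dot\pi_k^2}{L(q_k,\pi_k)}\le r\|x\|^2-\|\dot\pi\|^2. \tag{6}$$

For a given solution, let $\langle f\rangle$ be the limit of $t^{-1}\int_0^tf$ along a sequence $t\to\infty$. We choose the sequence so that the finitely many averages used below exist. The derivative of a bounded Lipschitz signal has zero average. Hence, for bounded piecewise continuous $f$,
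$$\langle\dot x_kf(x_k)\rangle=0,\qquad \langle q_kf(x_k)\rangle=\langle\pi_kf(x_k)\rangle. \tag{7}$$
Put $X:=\langle\|x\|^2\rangle$ and $D:=\langle\|\dot x\|^2\rangle$.

**Lemma 2.** Every solution satisfies
$$D\le rX=aD,\qquad \Big\langle\sum_k\dot q_k^2/q_k\Big\rangle=AD. \tag{8}$$
If $aP<1$ and $X=0$, the solution converges. In particular, the system is convergent for $a<1$.

*Proof.* Averaging (6) gives $D\le rX$. By (5) and $q-\pi^*=x+\dot x$,
$$\frac{d}{dt}\sum_k\pi_k^*\log q_k=-(x+\dot x)^\top(a\dot x-rx),\qquad \sum_k\frac{\dot q_k^2}{q_k}=(\dot x+\ddot x)^\top(a\dot x-rx).$$
Averaging these, with $\langle x^\top\ddot x\rangle=-D$, gives the two equalities.

If $X=0$, then $D=0$. So $(\pi,q)$ comes arbitrarily close to the equilibrium, and local stability gives convergence. For $a<1$, (8) forces $D=X=0$. ∎

## IV. Construction of a Herding Cycle

In this section the target is uniform. The idea is to arrange the strategies in a queue with nearly equal cost gaps $a/n$. The population herds on the first strategy until the integrator has raised its cost by about $a$. That strategy then joins the back of the queue. The question is whether the released population spreads out or herds on the next strategy.

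Fix $\varepsilon>0$ and assume
$$(1+\varepsilon)\sqrt{n/2}\le a\le n. \tag{9}$$
Choose $\theta\in(0,1/4]$ with $\vartheta:=(1-2\theta)^{-1}(1+\varepsilon)^{-2}<1$. Here, "large $n$" means larger than a number depending only on $\varepsilon$. Define
$$\delta:=\frac an,\quad g_i:=m_{i+1}-m_i,\quad u:=m_1-m_2,\quad z:=1-\pi_1,\quad U:=ne^{u-a}.$$
We call a state *ordered* if $2/3\ge\pi_2\ge\dots\ge\pi_n$ and $|g_i-\delta|\le2\theta\delta$ for $2\le i\le n-1$.

In an ordered state these gaps lie in $[\delta/2,2\delta]$. Hence $\sum_{j\ge2}e^{m_2-m_j}\in[1/(3\delta),3/\delta]$ for large $n$. For $j\ge2$ we have $q_j/q_1=(U/n)e^{a(z+\pi_j)}e^{m_2-m_j}$ and $0\le\pi_j\le z$. Therefore
$$q_2\le\frac Un e^{2az},\qquad \frac{U}{3a}e^{az}\le\frac{1-q_1}{q_1}\le\frac{3U}{a}e^{2az}. \tag{10}$$

The next lemma shows that the population cannot rest in a spread-out ordered state. It is the source of the constant in (9).

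**Lemma 3.** There is $C>1$, depending only on $\varepsilon$, such that the following holds for large $n$. Every ordered state with $q=\pi$ has $U<C$. If also $U\ge1/50$, then $az<C$.

*Proof.* Let $\Phi(s):=\log s-as$. The condition $q=\pi$ gives $g_i=\Phi(\pi_i)-\Phi(\pi_{i+1})$. For $2\le i\le n-1$, it follows that
$$0<g_i\pi_{i+1}\le\int_{\pi_{i+1}}^{\pi_i}(1-as)_+\,ds .$$
Thus $\pi_j<1/a$ for $j\ge3$. Summing over $i$ gives
$$\sum_{j\ge3}\pi_j\le\frac{1}{2a(1-2\theta)\delta}\le\vartheta .$$

If $\pi_2\le(1-\vartheta)/2$, then $\pi_1\ge(1-\vartheta)/2$. Otherwise, for $j\ge3$,
$$\pi_j\le e^{1+\Phi(\pi_j)}\le e^{1+\Phi(\pi_2)}\le e^{1-a(1-\vartheta)/2}.$$
These shares sum to at most $1/6$ for large $n$, so $\pi_1\ge1/6$.

In both cases $\pi_1\ge c_0:=\min\{1/6,(1-\vartheta)/2\}$. Now (10) gives $U\le(3/c_0)\,az\,e^{-az}$, which implies both claims. ∎

Let $\mathcal D$ be the set of states with $\pi\in\mathcal S$, $\pi_1=2/3$ and $|g_i-\delta|\le\theta\delta$ for $1\le i\le n-1$. It is compact and convex in the coordinates $(\pi,g)$. From $\mathcal D$, the herd passes to strategy 2 in the following sense.

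**Lemma 4.** Let $n$ be large, and let $r$ be sufficiently small depending on $n,a,\varepsilon$. Every solution starting in $\mathcal D$ has a first time $t^\star$ at which $\pi_2=2/3$. This time is continuous on $\mathcal D$, and $\pi_1\ge1-1/a$ at some earlier time. Moreover,
$$\sum_{i=2}^{n-1}|g_i(t^\star)-g_i(0)|\le\frac{\theta\delta}2,\qquad \frac1{50}\le U(t^\star)\le2C. \tag{11}$$

*Proof.* See Appendix I. ∎

We now look for a solution that reproduces itself up to a cyclic shift of the labels. Such solutions are familiar from oscillator arrays, where they are also found by topological arguments [7].

**Theorem 1.** Consider (3) with the uniform target. For each $\varepsilon>0$ there is $n_0$ with the following property. If $n\ge n_0$ and (9) holds, then for all sufficiently small $r>0$ there are $t^\star>0$ and a periodic solution with $\pi(t)\in\operatorname{int}(\mathcal S)$ such that
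$$\pi_{k+1}(t+t^\star)=\pi_k(t),\qquad \max_t\pi_k(t)\ge1-\frac1a$$
for all $k$ modulo $n$.

*Proof.* For an initial state $(\pi,g)\in\mathcal D$, put $\Delta_i:=g_i(0)-g_i(t^\star)$. Let $\tilde g\in\mathbb R^{n-1}$ be the unique solution of
$$\tilde g_i-\tilde g_{i-1}=\Delta_i\quad(2\le i\le n-1),\qquad \sum_{i=1}^{n-1}\tilde g_i=u(t^\star).$$
Let $\tilde\pi:=(\pi_2,\dots,\pi_n,\pi_1)(t^\star)$.

By (11), each $\tilde g_i$ is within $\theta\delta/2$ of the mean $u(t^\star)/(n-1)$. Also, $u(t^\star)=a-\log n+O(1)$, so this mean is within $\theta\delta/2$ of $\delta$ for large $n$. Hence $(\pi,g)\mapsto(\tilde\pi,\tilde g)$ maps $\mathcal D$ continuously into itself. Brouwer's theorem gives a fixed point.

At the fixed point, $g_i(t^\star)=g_{i-1}(0)$ for $2\le i\le n-1$, and
$$m_1(t^\star)-m_n(t^\star)=u(t^\star)-\sum_{i=1}^{n-2}g_i(0)=g_{n-1}(0).$$
The state at $t^\star$ is therefore the cyclic shift of the initial state. Since (3) commutes with this shift, the solution has period $nt^\star$. It is interior because $q>0$, and Lemma 4 gives the amplitude. ∎

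Every $a>0$ is realized with $\kappa>0$ by taking $c=\kappa+a/\beta$. So, for large $n$, the hypothesis of [1, Theorem 1] cannot be weakened to $\kappa\ge c^H-(1+\varepsilon)\sqrt{n/2}/\beta$, even at the uniform target. For $a<n$, the cycle coexists with an exponentially stable target and is invisible to linearization.

## V. Gain Conditions for Global Convergence

This section shows that the constant in Theorem 1 is optimal, and then that large integral gains remove the obstruction. In Subsections A and B, the lemmas assume the uniform target and $a\ge0$.

### A. Crowds of Strategies

We show that many strategies with similar costs prevent one another from attracting a herd. Define
$$\gamma:=\sqrt{rA},\qquad \bar q:=(\sqrt A+\sqrt r)^{-2}.$$
For two strategies $j,k$, put $d:=\pi_j-\pi_k$, $h:=y_k-y_j$, $f:=h-\gamma d$ and $L:=L(q_j,q_k)$. By (4), $q_j-q_k=L(h+Ad)$. Using $(r+\gamma)(A+\gamma)=\gamma/\bar q$, we obtain
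$$\begin{aligned}\dot d&=L(h+Ad)-d,\\ \dot h&=-rLh+\gamma L(f-h),\\ \dot f&=-(r+\gamma)Lf+(1-L/\bar q)(h-f).\end{aligned} \tag{12}$$

**Lemma 5.** (i) While $q_j,q_k\le\bar q$, the quantity $\max\{|h|,|f|\}$ does not increase. (ii) If a single strategy $j$ satisfies $q_j\le\bar q$ for all $t\ge t_0$, the solution converges.

*Proof.* In (i) we have $L\le\bar q$. By (12), whichever of $|h|$ and $|f|$ attains the maximum has nonpositive derivative.

For (ii), fix $k$. We claim that $d$ eventually keeps one sign. If $d=h=0$ at some time, then $d\equiv0$.

Suppose that $d=0$ and $h>0$ at some time after $t_0$. Then $d,f>0$ immediately afterwards. While both are positive, $q_k<q_j$, and so $L\le\bar q$. Thus $\dot d\ge-d$ and $\dot f\ge-(r+\gamma)f$, and both stay positive forever.

In the remaining case, $\dot d<0$ at every zero of $d$ after $t_0$. There is then at most one such zero, and the claim follows.

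Since $rd$ is the derivative of the bounded signal $m_j-m_k$, the function $|d|$ is integrable. It is also Lipschitz, so $d\to0$. This holds for every $k$. ∎

For $s\ge0$, define $w(s)\in(0,\bar q]$ by
$$\log(\bar q/w)-A(\bar q-w)=s.$$
Because $A\bar q<1$, the function $w$ is smooth, decreasing and convex. It satisfies
$$\bar qe^{-s-1}\le w(s)\le\bar qe^{-s},\qquad \int_0^\infty w\,ds=\bar q-\frac{A\bar q^2}2\ge\frac{\bar q}2. \tag{13}$$
For $\theta\in(0,1]$, call a strategy $k$ *$\theta$-quiet* if $\pi_k\le\theta\bar q/2$ and $q_k<\bar q$. At any time, all but at most $3/(\theta\bar q)$ strategies are $\theta$-quiet.

**Lemma 6.** Suppose that at some time $t_0$ there is a nonempty set $K$ of $\theta$-quiet strategies with
$$\sum_{k\in K}w(|y_j-y_k|+\theta)>1\quad\text{for every }j\in K. \tag{14}$$
Then the solution converges.

*Proof.* By Lemma 5(ii), it suffices to show that no $q_j$ with $j\in K$ reaches $\bar q$. Suppose that this first happens at $t_1$, for strategy $j$. Fix $k\in K$, and put $s:=|h(t_0)|+\theta$ and $d^*:=\bar q-w(s)$.

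Since $\gamma|d(t_0)|\le\theta$, Lemma 5(i) gives $|h|\le s$ on $[t_0,t_1]$. On this interval, whenever $d\le d^*$,
$$q_k\ge q_je^{-s-Ad^*}=q_jw(s)/\bar q. \tag{15}$$
Initially $d\le\theta\bar q/2\le\bar q(1-e^{-\theta})\le d^*$. If $d=d^*$ before $t_1$, then (15) gives $\dot d\le d^*(q_j/\bar q-1)<0$. So $d\le d^*$ throughout, and $q_k(t_1)\ge w(s)$. Summing over $K$ contradicts $\sum_kq_k=1$. ∎

### B. Condition for Arbitrary Integral Gains

We treat small, intermediate and large $r$ separately. The first range determines the threshold.

**Lemma 7.** The system is convergent if, for some $\theta\in(0,1/3)$,
$$(1-3\theta)(n\bar q-3/\theta)>2(A+6/\theta).$$

*Proof.* By Lemma 1, at some time all $y_k$ lie in an interval of length $B:=A+6/\theta$. Let $K_0$ be the set of $\theta$-quiet strategies at this time. Its size is $n'\ge n-3/(\theta\bar q)$.

Apply the Cauchy–Schwarz inequality to the sum of the indicators of $[y_k,y_k+\ell]$, $k\in K_0$. This gives
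$$\sum_{j,k\in K_0}(\ell-|y_j-y_k|)_+\ge\frac{n'^2\ell^2}{B+\ell}\ge n'^2\Big(\frac{\ell^2}B-\frac{\ell^3}{B^2}\Big).$$

As in Pólya's criterion for positive definiteness, write
$$w(s+\theta)=\int_0^\infty(\ell-s)_+\,w''(\ell+\theta)\,d\ell,\qquad w''\ge0.$$
Integration by parts and (13) give $\int_0^\infty\ell^2w''(\ell+\theta)d\ell\ge(1-2\theta)\bar q$ and $\int_0^\infty\ell^3w''(\ell+\theta)d\ell\le6\bar q$. Hence
$$\sum_{j,k\in K_0}w(|y_j-y_k|+\theta)\ge\frac{(1-3\theta)\bar q\,n'^2}{B}>2n'.$$

We now use the standard deletion argument for finding a subgraph of large minimum degree. Repeatedly delete a strategy whose row sum over the remaining set is at most $1$. Each deletion lowers the double sum by at most $2$. The process therefore stops at a nonempty set satisfying (14). ∎

**Lemma 8.** The system is convergent if $A\ge1$ and $10^5A^2\log(2A)\le nr$.

**Lemma 9.** For all sufficiently large $n$, the system is convergent if $1\le a\le\sqrt n$ and $r\ge n^{3/4}$.

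These two lemmas are proved in Appendix II. Together with Lemma 7, they cover all integral gains.

**Theorem 2.** Consider (3) with the uniform target. For each $\varepsilon\in(0,1)$ there is $n_0$ such that, if $n\ge n_0$ and $a\le(1-\varepsilon)\sqrt{n/2}$, the system is convergent for every $r>0$.

*Proof.* By Lemma 2, we may assume $a\ge1$.

If $r\le n^{1/4}$, then $A\le1/\bar q\le(1-\varepsilon/2)\sqrt{n/2}$ for large $n$. Thus $n\bar q\ge\sqrt{2n}$ and $2A\le(1-\varepsilon/2)\sqrt{2n}$. Lemma 7 applies with $\theta=\varepsilon/12$ for large $n$.

If $n^{1/4}\le r\le n^{3/4}$, then $A^2/r\le2a^2/r+2r\le4n^{3/4}$ and $\log(2A)=O(\log n)$. Lemma 8 applies for large $n$.

If $r\ge n^{3/4}$, Lemma 9 applies. ∎

Theorem 2 keeps the main advantage of [1], since it needs no knowledge of $\eta$. By Theorem 1 and the instability for $a>n$, no $a\ge(1+\varepsilon)\sqrt{n/2}$ has this property for large $n$.

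### C. Condition for Large Integral Gains

If an upper bound on $\eta$ is known, the designer can make $r$ large. The next result holds for every $n$ and every interior target.

**Theorem 3.** Consider (3) with $aP<1$. The system is convergent if
$$r>\frac{18a^2}{(1-aP)^3}.$$

*Proof.* By Lemma 2, we may assume $a\ge1$, and it suffices to exclude $D>0$. Put $\zeta:=1-aP$, $\ell:=\zeta/(2a)$ and $\phi_k:=\min\{x_k,\ell\}$. Since $(P+s)/s^2$ decreases for $s>0$, we have $\pi_k\phi_k^2\le(P+\ell)x_k^2$.

Integration by parts, (7), the Cauchy–Schwarz inequality and (8) give
$$\sum_k\langle\dot x_k^2\,1[x_k<\ell]\rangle=-\langle\phi^\top\dot q\rangle\le\Big(AD\sum_k\langle q_k\phi_k^2\rangle\Big)^{1/2}\le\sqrt{AD(P+\ell)X}.$$
For the remaining part, (7) and $\dot x_k\le1$ give
$$\langle\dot x_k^2\,1[x_k\ge\ell]\rangle=\langle q_k\dot x_k1[x_k\ge\ell]\rangle\le\langle\pi_k1[x_k\ge\ell]\rangle\le\frac{P+\ell}{\ell^2}\langle x_k^2\rangle.$$

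Add these bounds, and use $X=aD/r$ and $a(P+\ell)=1-\zeta/2$. If $D>0$, we obtain
$$1\le\sqrt{(1-\zeta/2)(1+a/r)}+\frac{4a^2}{r\zeta^2}\le1-\frac\zeta4+\frac{9a^2}{2r\zeta^2}.$$
This contradicts $r>18a^2/\zeta^3$. ∎

For the uniform target, Theorem 3 recovers the entire range $a<n$ of exponential stability.

*Remark 1.* The certificates in [3] and [4] use bounds that hold over the whole simplex. The sensitivity of $\sigma$ approaches $1/2$ near $(1/2,1/2,0,\dots,0)$ for every $n$, so such bounds give only a constant margin. Theorem 2 goes further by allowing solutions to pass through highly sensitive states and showing that they cannot keep returning.

*Remark 2.* Low integral gain is a standard route to stability when the plant is stable and its steady-state map is monotone [8]. The biased population is multistable, and here the opposite tuning works. For large $n$, the uniform target and $(1+\varepsilon)\sqrt{n/2}\le a<n$, all sufficiently small integral gains fail and all sufficiently large ones succeed. This agrees qualitatively with the three-state simulations in [5].

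*Remark 3.* Theorems 1 and 2 are asymptotic, and the value of $n_0$ given by our proofs is very large. We do not prove that the cycle is attracting, so the threshold concerns convergence from every initial state, as in [1]. Theorem 1 limits any result for the whole bias class of [1]. We do not know whether Theorem 2 extends to the nonlinear biases in that class.

## VI. Conclusion

We studied how much proportional gain the PI mechanism of [1] can save under a linear conformity bias. For the uniform target, we constructed a herding cycle and proved a matching convergence theorem. The largest saving that is safe for all integral gains and update rates is $(1+o(1))\sqrt{n/2}/\beta$. We also showed that any saving below the linearization limit $n/\beta$ becomes safe when the integrator is fast enough.

## Appendix I. Proof of Lemma 4

Fix a large $n$ and $a$ satisfying (9). Below, $o(1)$ refers to $r\to0$, uniformly over $\mathcal D$.

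*Step 1: the state becomes ordered.* On $[0,r^{-1/2}]$, each $m_i-m_j$ changes by at most $\sqrt r$. Hence all $g_i\ge\delta/2$ there, for small $r$. While $\pi_1\ge2/3$, we then have $1-q_1\le ne^{-a/3}\le1/(2a)$, so $\dot z\le1/(2a)-z$. Thus $\pi_1\ge2/3$ on this whole interval, and $az\le1$ once $t\ge\log a$.

For $2\le i\le n-1$, put $d_i:=\pi_i-\pi_{i+1}$ and $L_i:=L(q_i,q_{i+1})$. Then
$$\dot d_i=L_ig_i-(1-aL_i)d_i,\qquad \dot g_i=-rd_i. \tag{16}$$
On the same interval, $L_i\le1/a$, and $L_i$ has a positive lower bound independent of $r$. So $d_i$ increases at a rate bounded below whenever $d_i\le0$.

Consequently, there is a time $t_0$, independent of small $r$ and of the initial state, at which the state is ordered, $az\le1$ and $U\le ne^{-a}<1/25$.

*Step 2: a stopping time.* Let $t^\star$ be the first time after $t_0$ at which one of the following holds:
$$\text{(a) }\pi_2=\tfrac23,\qquad\text{(b) }r\int_{t_0}^t\pi_2=\frac{\theta\delta}4,\qquad\text{(c) }rt=2a.$$
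By (16), the inequalities $d_i\ge0$ persist while $g_2,\dots,g_{n-1}$ are positive. As long as this is so and $t\le t^\star$,
$$\sum_{i=2}^{n-1}|g_i(t)-g_i(0)|\le2rt_0+r\int_{t_0}^t\pi_2\le\frac{\theta\delta}2 .$$
Hence the state is ordered on all of $[t_0,t^\star]$, and the first bound in (11) holds.

If $U\le1/25$ and $az=1$, then (10) gives $\dot z=1-q_1-z<0$. So $az\le1$ until $U$ first reaches $1/25$. Afterwards, $\dot u=r(\pi_1-\pi_2)\ge-r\pi_2$ gives $U\ge e^{-\theta\delta/4}/25\ge1/50$. Therefore, on $[t_0,t^\star]$,
$$az\le1\quad\text{or}\quad U\ge1/50. \tag{17}$$
Also, $|u|\le2+rt\le3a$. The ordered states satisfying (17) and $|u|\le3a$ form a compact set $\mathcal K$ that does not depend on $r$.

*Step 3: cases (b) and (c) do not occur.* Call a time in $[t_0,t^\star]$ *bad* if $az\ge C$ or $U\ge C$, and *good* otherwise. By Lemma 3, $\|q-\pi\|$ is bounded away from zero on the compact part of $\mathcal K$ where $az\ge C$ or $U\ge C$.

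By (6) and $rt^\star\le2a$, the integral $\int_{t_0}^{t^\star}\|\dot\pi\|^2$ is bounded independently of $r$. The same is therefore true of the measure of the bad times. Since $|\dot u|\le r$, the total variation of $u$ over bad times is $o(1)$. In particular, $U\le2C$ on $[t_0,t^\star]$, and so $u\le a$.

At good times, $\dot u\ge r(1-2z)\ge3r/4$. Thus
$$a\ge u(t^\star)\ge\tfrac34rt^\star-2-o(1),$$
which excludes (c).

At good times, (10) also gives $rq_2\le4e^{2C}\dot U/(3n)$. Since $\pi_2=q_2-\dot\pi_2$, we obtain
$$r\int_{t_0}^{t^\star}\pi_2\le\frac{8Ce^{2C}}{3n}+o(1)<\frac{\theta a}{4n}=\frac{\theta\delta}4,$$
because $a$ is large. This excludes (b).

*Step 4: the crossing.* Case (a) holds, so $z(t^\star)\ge2/3$, and (17) gives $U(t^\star)\ge1/50$. Then $u(t^\star)>0$, and $m_2$ is the smallest entry of $m$. Hence $q_2\ge1-ne^{-a/3}>2/3$, that is, $\dot\pi_2(t^\star)>0$. Before $t^\star$ we have $\pi_2<2/3$. The first crossing is transversal, so its time depends continuously on the initial state. ∎

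## Appendix II. Proofs of Lemmas 8 and 9

### A. Proof of Lemma 8

Suppose that a solution does not converge. Assume first that, at some time, an interval of length one contains more than $96A\ge24/\bar q$ of the $y_k$. More than $21/\bar q$ of these strategies are $1$-quiet. Since $w(2)\ge\bar qe^{-3}$ and $e^3<21$, they satisfy (14), contrary to Lemma 6. Hence, at all times,
$$\sum_ke^{y^L-y_k}\le\frac{96A}{1-e^{-1}}\le152A. \tag{18}$$

Let $\nu(t):=q_k(t)$, where $k$ is the first index minimizing $y(t)$. Then $\dot y^L=r(\nu-1/n)$ almost everywhere, so $\nu$ has long-run mean $1/n$. Put
$$\ell:=1+(1+A/r)\log(2A)\le4(A/r)\log(2A).$$
Some time window of length $\ell$ has $\int\nu\le2\ell/n$. Shift it to $[0,\ell]$. The hypothesis gives
$$A\int_0^\ell\nu\le10^{-4}. \tag{19}$$

Define $M_k(t):=\int_0^tq_k$, $\phi_k:=A\pi_k-rM_k$ and $\zeta_k:=e^{y^L(0)-y_k(0)}\le1$. By (4) and $r\int_0^\ell\nu\le1$,
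$$q_k\le\nu e^{y^L-y_k+A\pi_k}\le\nu\zeta_ke^{1+\phi_k}. \tag{20}$$
Since $\dot\phi_k\le Aq_k$, this gives $\frac{d}{dt}e^{-\phi_k}\ge-eA\nu$. By (19), once $\phi_k\le1$, we have $\phi_k\le2$ for the rest of the window.

We claim that each $\phi_k$ is at most $1$ somewhere in $[0,\ell-1]$. Suppose not. Let $\tilde\pi(t):=\pi_k(t)-\pi_k(0)e^{-t}\ge0$ and $R(t):=\int_0^t\tilde\pi$. Then $M_k=\tilde\pi+R\ge R$. For $\log(2A)\le t\le\ell-1$,
$$A\dot R\ge A\pi_k-\tfrac12>\tfrac12+rR.$$
Integration gives $\frac12+rR(\ell-1)\ge A$. At that time $A\pi_k>1+rR>A$, which is impossible. This proves the claim.

On $[\ell-1,\ell]$, (18) and (20) now yield $1=\sum_kq_k\le152e^3A\nu$. Integrating over this unit interval contradicts (19). ∎

### B. Proof of Lemma 9

Put $p:=1/n$, and take $n$ so large that $ap\le10^{-3}$. Define
$$X_0:=\sum_k\langle x_k^2\,1[x_k\le2/a]\rangle,\qquad H:=\sum_k\langle\pi_k1[x_k>2/a]\rangle .$$
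The number $H$ is the average share held by herds. We bound each of these quantities by the other, and deduce that both vanish.

*Step 1: a bound on $X_0$.* Let $s:=\sigma(-m)$, $\bar x:=s^\top x\ge-p$ and $\hat x:=\bar x\,1[\bar x>1/(2a)]$. The derivative of $\log\sum_ke^{-m_k}$ is $-r\bar x$. Therefore
$$\langle\bar x\rangle=0,\qquad \frac{d}{dt}\log s_k=r(\bar x-x_k).$$
With $W:=\sum_kq_ke^{-ax_k}$, we have $q_k=Ws_ke^{ax_k}$. Jensen's inequality gives $W\le e^{-a\bar x}\le e^{ap}$. In particular, $q_k\le s_ke^a$.

Let $\psi(\xi):=1-(1+\xi)e^{-\xi}\ge0$, and define
$$N:=W\bar x=\sum_kq_kx_ke^{-ax_k},\qquad E:=1-W-aN=\sum_kq_k\psi(ax_k).$$
Note that $\bar x-N=\bar x(1-W)$. If $\bar x<0$, then $1-W\le E$, so this product is at least $-pE$. If $\bar x\ge0$, it is at least $\bar x(1-e^{-a\bar x})\ge\hat x/3$. In both cases,
$$\bar x\ge N-pE+\hat x/3 .$$

Average this inequality, using (7) and $\sum_kx_k=0$. We obtain $\sum_k\langle F(x_k)\rangle+\langle\hat x\rangle/3\le0$, where
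$$F(\xi):=\xi^2e^{-a\xi}-p\xi(1-e^{-a\xi})-p(p+\xi)\psi(a\xi).$$
For $-p\le\xi\le2/a$, we have $|1-e^{-a\xi}|\le ea|\xi|$, $\psi(a\xi)\le ea^2\xi^2/2$ and $p+\xi\le3/a$. These give $F(\xi)\ge(e^{-2}-7ap)\xi^2\ge\xi^2/8$. For $\xi>2/a$, we have $F(\xi)\ge-2p(p+\xi)$. Hence
$$X_0\le16pH,\qquad\langle\hat x\rangle\le6pH. \tag{21}$$

*Step 2: a bound on $H$.* Put $\ell:=n^{-1/8}$, and define
$$\chi_k:=\min\{1,(ax_k-1)_+\},\qquad G_k:=\log s_k+3a+\frac{r\ell}4(\ell-\pi_k)_+ .$$
If $G_k\le0$, then $q_k\le e^{-2a}\le1/(2a)$. When also $x_k>2/a$, this is at most $\pi_k/4$. By (7), it follows that
$$\tfrac34H\le\sum_k\langle\chi_kq_k1[G_k>0]\rangle. \tag{22}$$

Where $\chi_k>0$, we have $\bar x\le\hat x+x_k/2$ and $x_k\ge\pi_k/2$. So, almost everywhere on that set,
$$\dot G_k\le r\hat x-\frac r4\pi_k-\frac{r\ell}4(q_k-\pi_k)1[\pi_k<\ell]\le r\hat x-\frac{r\ell}4q_k.$$
Moreover, $G_k\le3a+r\ell^2/4$ and $\sum_k\chi_k\le a$. Since $\langle\dot\chi_k\rangle=0$ and $\dot\pi_k\ge-\pi_k$,
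$$\sum_k\langle(\dot\chi_k)_+\rangle=\sum_k\langle(-\dot\chi_k)_+\rangle\le a\sum_k\langle\pi_k1[1<ax_k<2]\rangle\le2a^2X_0.$$

The derivative of $\sum_k\chi_k(G_k)_+$ has zero average. Combining this fact with the preceding bounds, (22) and (21) gives
$$\frac34H\le\frac{4a}\ell\langle\hat x\rangle+2a^2\Big(\frac{12a}{r\ell}+\ell\Big)X_0\le\Big[\frac{24ap}\ell+32a^2p\Big(\frac{12a}{r\ell}+\ell\Big)\Big]H.$$
Under the hypotheses, the bracket is at most $24n^{-3/8}+416n^{-1/8}$. For large $n$, we conclude that $H=0$. Then $X_0=0$ by (21), so $X=0$. Lemma 2 gives convergence. ∎
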